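# THE CONVERGENCE BALL OF NEWTON-ITERATIVE METHODS UNDER A SPECTRAL CONDITION IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Sun found a convergence ball for the Newton-arithmetic mean method when the derivative satisfies a radius Lipschitz condition with positive nondecreasing average and the inner iteration matrix satisfies $\|I-H\|\le\upsilon_1$, $\|H\|\le\upsilon_2$. We determine what survives in $\mathbb R^N$, as $N\to\infty$, if the last norm is replaced by the spectral radius and $0<\upsilon_2<1<\upsilon_1+\upsilon_2$ are fixed. For the Euclidean norm we find the optimal radius, up to $o(1)$, for every prescribed minimum number of inner iterations. It is zero below an explicit threshold $cN-c'\log N+c''+o(1)$, and above the threshold it approaches the radius of Newton's method. The constant $c$ suffices in every norm. In the Euclidean norm it cannot be lowered even for cubic polynomial systems with Richardson's splitting, for which we construct cycles exponentially close to the solution.

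*Mathematics Subject Classification*: 65H10, 15A60.
*Key words and phrases*: Newton-like methods, Convergence ball, Spectral radius, Inner iterations.

## 1. Introduction

Let $f$ map a domain of $\mathbb R^N$ into $\mathbb R^N$, and let $x^*$ solve

$$f(x)=0. \tag{1.1}$$

A Newton-iterative method replaces the $n$th Newton step by $j_n$ steps of a linear iteration, started from zero. If $H(x)$ is the matrix of that iteration, the result is the Newton-like method

$$x_{n+1}=x_n-\bigl(I-H(x_n)^{j_n}\bigr)f'(x_n)^{-1}f(x_n). \tag{1.2}$$

Galligani's Newton-arithmetic mean (Newton-AM) method [2] has this form.

The classical hypothesis for (1.2) is that the spectral radius $\rho(H)$ is less than 1. For a continuous splitting it gives convergence in some neighbourhood of $x^*$ (see [3, Section 10.3]). The optimal radius $r_0$ for Newton's method itself is due to Traub and Woźniakowski [4] and Wang [5]. Chen and Sun [1, Theorem 5.1] gave a radius for (1.2) that depends only on the Lipschitz data and on bounds $\|I-H(x)\|\le\upsilon_1$, $\|H(x)\|\le\upsilon_2<1$. The theorems for inexact Newton-like methods in [6, 7] also require a norm bound below 1.

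We ask how much of the theorem of Chen and Sun remains true under the spectral condition

$$\|I-H(x)\|\le\upsilon_1,\qquad \rho(H(x))\le\upsilon_2 . \tag{1.3}$$

For $0<\upsilon_2<1<\upsilon_1+\upsilon_2$, under their Lipschitz condition, the answer involves explicit numbers $c>0$, $0<w<1$ and $J_N=cN+O(\log N)$.

* In every norm, $cN+O(1)$ inner iterations give a ball independent of $N$ (Theorem 3.1).
* In the Euclidean norm, the optimal radius for $j_n\ge J$ is $\Psi(w^{J-J_N})+o(1)$ as $N\to\infty$. Here $\Psi$ is an explicit function with $\Psi(0)=r_0$ and $\Psi=0$ on $[1,\infty]$. The least $J$ that gives any ball is determined to within one iteration (Theorem 3.2).
* In the Euclidean norm, $cN-O(\log N)$ inner iterations are necessary for a ball independent of $N$ even if $f$ is a cubic polynomial and $H=I-f'$ (Theorem 3.3).

Bounds for functions of a matrix with given norm and spectral radius go back to Pták [8] and Pták and Young [9]. The triangular Toeplitz matrix used below comes from that theory. The resolvent estimates in Lemma 2.5 follow Nikolski [10] and Szehr and Zarouf [12, 13]; see [11] for related bounds on powers. These linear results do not determine a convergence radius, for which one needs nonlinear examples that satisfy (1.3) at every point of the ball. Our cubic example is in the spirit of the counterexample to the Markus–Yamabe conjecture in [14], whose Jacobian also has constant spectrum.

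## 2. Preliminaries

We fix $0<\upsilon_2<1<\upsilon_1+\upsilon_2$. Note that (1.3) forces $\upsilon_1+\upsilon_2\ge1$, with equality only for $H=\upsilon_2I$. We also fix a positive nondecreasing function $L$ on $[0,r_0]$, where $\int_0^{r_0}(r_0+u)L(u)\,du=r_0$. Constants $C$ depend only on $\upsilon_1,\upsilon_2,L$.

Let $r\le r_0$. We say that $f$ satisfies the radius Lipschitz condition in the open ball $B(x^*,r)$ if $f$ is continuously differentiable there, $f(x^*)=0$, $f'(x^*)$ is invertible, and

$$\bigl\|f'(x^*)^{-1}\bigl(f'(x^*+y)-f'(x^*+\vartheta y)\bigr)\bigr\|\le\int_{\vartheta\|y\|}^{\|y\|}L(u)\,du,\qquad \|y\|<r,\quad 0\le\vartheta\le1. \tag{2.1}$$

By Banach's lemma $f'$ is then invertible in the ball. The function

$$\eta(r)=\frac{\int_0^r uL(u)\,du}{r\left(1-\int_0^rL(u)\,du\right)}$$

increases strictly from 0 to 1 on $(0,r_0]$, and $r_0$ is the optimal radius for Newton's method under (2.1) (see [5]).

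Let $e(x)=x-x^*-f'(x)^{-1}f(x)$ be the error after an exact Newton step. A step $x\mapsto x_+$ of (1.2) can be written as

$$x_+-x^*=e+Ps,\qquad s=x-x^*-e,\qquad P=H(x)^j. \tag{2.2}$$

The possible values of $e$ are described by the sets

$$E(r)=\Bigl\{z\in\mathbb C:\ |z|\le\int_0^r\Bigl|\frac ur-z\Bigr|L(u)\,du\Bigr\},\qquad 0<r<r_0.$$

Let $E^\circ(r)$ be the open set defined by the strict inequality. The integral equals $\int_0^1|u-z|\,rL(ru)\,du$, so $E(r)\subset E^\circ(r')$ for $r<r'$. Since $\int_0^rL<1$, the set $E^\circ(r)$ is star-shaped about 0. Moreover $|z|\le\eta(r)$ on $E(r)$, and $-\eta(r)\in E(r)$.

**Lemma 2.1.** *Let (2.1) hold in a ball containing $x$, and let $r=\|x-x^*\|>0$. Then $\|e(x)\|\le r\eta(r)$. If the norm is Euclidean, identify a plane containing $x-x^*$ and $e(x)$ with $\mathbb C$ so that $x-x^*=r$. Then $e(x)/r\in E(r)$.*

*Proof.* Put $y=(x-x^*)/r$ and $A(u)=f'(x^*)^{-1}f'(x^*+uy)$. Then $A$ is Lipschitz, $A(0)=I$ and $\|A'\|\le L$ almost everywhere. Integration by parts gives
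$$A(r)e=rA(r)y-\int_0^rA(u)y\,du=\int_0^ruA'(u)y\,du .$$
Hence $e=\int_0^rA'(u)(uy-e)\,du$, and both claims follow on taking norms. ∎

For the converse, identify a coordinate plane of Euclidean $\mathbb R^N$ with $\mathbb C$.

**Lemma 2.2.** *Let $0<r<r_0$, $z\in E^\circ(r)$ and $p\in\mathbb N$. There is a smooth $f$ satisfying (2.1) in $B(0,r_0)$ such that $e(r\omega)=zr\omega$ whenever $\omega^p=1$.*

*Proof.* For $z=0$ take $f(x)=x$. Otherwise put $\hat z=z/|z|$. Since $z\in E^\circ(r)$, there are $\gamma<1$ and a smooth complex function $k$, compactly supported in $(0,r)$, with
$$|k|\le\gamma L,\qquad \int_0^r\langle k(u),u/r-z\rangle\,du=|z| ,$$
where $\langle\cdot,\cdot\rangle$ is the real inner product. Set
$$m(u)=\int_0^uk,\qquad F(u)=\int_0^u\operatorname{Re}m,\qquad G(u)=u\operatorname{Im}m(u)-iF(u).$$

We add a small corrugation to a rotationally symmetric map. Choose a smooth $2\pi/p$-periodic function $\chi$ with $\chi(0)=0$, $\chi'(0)=1$ and $-\varepsilon\le\chi'\le1$. Then $|\chi|\le2\pi\varepsilon$. The map
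$$Q(ue^{i\theta})=\hat ze^{i\theta}\bigl(F(u)+G(u)\chi(\theta)\bigr)$$
is smooth and vanishes near 0. Use the frame $(e^{i\theta},ie^{i\theta})$ in the domain and $\hat z$ times this frame in the range. The columns of $Q'$, written as complex numbers, are
$$\operatorname{Re}m+\chi G',\qquad \chi'\operatorname{Im}m+i(1-\chi')F/u+i\chi G/u .$$
Therefore
$$\partial_uQ'=\chi'\begin{pmatrix}\operatorname{Re}k&\operatorname{Im}k\\0&0\end{pmatrix}+(1-\chi')\begin{pmatrix}\operatorname{Re}k&0\\0&(F/u)'\end{pmatrix}+O(\varepsilon).$$
Both matrices have norm at most $\gamma L(u)$, because $(F/u)'=u^{-2}\int_0^uv\operatorname{Re}k(v)\,dv$ and $L$ is nondecreasing. Also $|\chi'|+|1-\chi'|\le1+2\varepsilon$. Thus $\|\partial_uQ'\|\le L(u)$ for small $\varepsilon$.

Let $f(x)=x+Q(\Pi x)$, where $\Pi$ is the orthogonal projection onto $\mathbb C$. Then (2.1) holds, since its right side increases with $\|y\|$. At the point $r$ we have $Q(r)=\hat zF(r)$ and $Q'(r)y=\hat z\langle m(r),y\rangle$. Hence
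$$f'(r)(rz)=r\hat z\bigl(|z|+\langle m(r),z\rangle\bigr)=\hat z\int_0^ru\operatorname{Re}k(u)\,du=f'(r)r-f(r).$$
So $e(r)=rz$. The other points follow from $Q(\omega x)=\omega Q(x)$. ∎

The limiting radius is defined by

$$\Gamma(r)=\min_{z\in E(r)}\frac{1-|z|^2}{|1-z|+|\operatorname{Im}z|},\qquad \Psi(\kappa)=\sup\{r\in(0,r_0):\Gamma(r)>\kappa\}, \tag{2.3}$$

for $0\le\kappa\le\infty$, with $\sup\emptyset=0$.

**Lemma 2.3.** *The function $\Gamma$ is strictly decreasing, and*

$$\frac{1-\eta(r)}{1+\eta(r)}\le\Gamma(r)\le1-\eta(r). \tag{2.4}$$

*The function $\Psi$ is continuous, $\Psi(0)=r_0$, and $\Psi(\kappa)>0$ exactly when $\kappa<1$.*

*Proof.* The upper bound comes from $z=-\eta(r)$. The lower bound follows from $\Gamma\ge(1-\eta^2)/(1+2\eta)$. Let $z$ be a minimizer for $r$ and let $r'>r$. The function $|z|^2+\Gamma(r)(|1-z|+|\operatorname{Im}z|)$ is strictly convex and equals 1 at this interior point of $E(r')$. It therefore exceeds 1 somewhere in $E(r')$, so $\Gamma(r')<\Gamma(r)$.

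It follows that $\Gamma(r)>\kappa$ for $r<\Psi(\kappa)$ and $\Gamma(r)<\kappa$ for $r>\Psi(\kappa)$. Together with (2.4), this gives the remaining claims. ∎

We turn to the inner iteration. Put

$$\alpha=\frac{1-\upsilon_2}{\upsilon_1},\qquad b(\zeta)=\frac{\alpha-\zeta}{1-\alpha\zeta},\qquad h(\zeta)=1-\upsilon_1b(\zeta)=\upsilon_2+\frac{\upsilon_1(1-\alpha^2)\zeta}{1-\alpha\zeta}.$$

Then $0<\alpha<1$, $b\circ b$ is the identity, $h(\alpha)=1$, and all Taylor coefficients of $h$ are positive. For $0<\tau\le\alpha$, the function $h(\tau\zeta)/h(\tau)$ generates a probability distribution with mean $\mu(\tau)=\tau h'(\tau)/h(\tau)$ and variance $\sigma(\tau)^2=\tau\mu'(\tau)>0$. Define

$$c=\min_{0<\tau<\alpha}\frac{\log\tau}{\log h(\tau)}. \tag{2.5}$$

The quotient tends to infinity at both ends, so a minimizer $t$ exists. It satisfies $\mu(t)=1/c$ and is therefore unique. With $w=h(t)$ and $\sigma=\sigma(t)$ we have

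$$\upsilon_2<w<1,\qquad w^c=t,\qquad h(\tau)^c\ge\tau\quad(0<\tau<\alpha). \tag{2.6}$$

The threshold is

$$J_N=c(N-1)-\frac{\log\bigl((1-t^2)\sigma\sqrt{2\pi cN}\bigr)}{\log(1/w)},\qquad\text{so that}\quad w^{-J_N}=\frac{t^{1-N}}{(1-t^2)\sigma\sqrt{2\pi cN}}. \tag{2.7}$$

The next lemma is a form of the classical local limit theorem.

**Lemma 2.4.** *Let $g$ be a real polynomial positive on $[t,\alpha]$, and let $a_m$ be the coefficient of $\zeta^m$ in $gh^j$. Let $j\to\infty$, and let $\tau\in[t,\alpha]$ and $m$ vary so that $m-j\mu(\tau)=o(\sqrt j)$. Then*
$$a_m\sim\frac{g(\tau)h(\tau)^j\tau^{-m}}{\sigma(\tau)\sqrt{2\pi j}},\qquad 1-\frac{a_{m-1}a_{m+1}}{a_m^2}\sim\frac1{j\sigma(\tau)^2}.$$

*Proof.* Passing to subsequences, assume that $\tau$ converges. Put $\phi(\theta)=h(\tau e^{i\theta})/h(\tau)$ and
$$p_m=\frac{a_m\tau^m}{h(\tau)^j}=\frac1{2\pi}\int_{-\pi}^{\pi}g(\tau e^{i\theta})\phi(\theta)^je^{-im\theta}\,d\theta .$$
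Since $h$ has positive coefficients, $|\phi(\theta)|\le e^{-\theta^2/C}$ on $[-\pi,\pi]$. First and second differences in $m$ multiply the integrand by $e^{-i\theta}-1$ and $2\cos\theta-2$. The substitution $\theta=\xi/\sqrt j$ and dominated convergence give
$$p_m\sim\frac{g(\tau)}{\sigma(\tau)\sqrt{2\pi j}},\qquad p_{m\pm1}-p_m=o(1/j),\qquad p_{m+1}-2p_m+p_{m-1}\sim-\frac{p_m}{j\sigma(\tau)^2}.$$
Finally, $p_{m-1}p_{m+1}-p_m^2=p_m(p_{m+1}-2p_m+p_{m-1})+(p_{m+1}-p_m)(p_{m-1}-p_m)$. ∎

Let $S$ be the $N\times N$ lower shift matrix. In the Euclidean norm, any matrix $T$ satisfies

$$\|(I-\bar zT)y\|^2-\|(z-T)y\|^2=(1-|z|^2)(\|y\|^2-\|Ty\|^2). \tag{2.8}$$

Hence $\|b(S)\|\le1$, and the matrix $h(S)$, whose only eigenvalue is $\upsilon_2$, satisfies (1.3).

**Lemma 2.5.** *There are a constant $C_0$ and numbers $\varepsilon_N\to0$ such that every $N\times N$ matrix $H$ satisfying (1.3) obeys, for all $j\ge1$,*

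$$\|H^j\|\le C_0w^{j-cN}\ \text{ in any norm},\qquad \|H^j\|\le(1+\varepsilon_N)w^{j-J_N}\ \text{ in the Euclidean norm}. \tag{2.9}$$

*If $j-cN=o(\sqrt N)$, then $\|h(S)^j\|\sim w^{j-J_N}$ in the Euclidean norm.*

*Proof.* Extend a general norm to $\mathbb C^N$ by $\sup_\theta\|\operatorname{Re}(e^{i\theta}y)\|$, and the Euclidean norm in the usual way. Norms of real matrices do not change. The contraction $T=(I-H)/\upsilon_1$ has eigenvalues $\lambda_1,\dots,\lambda_N$ in
$$\Lambda=\{\lambda:|\lambda|\le1,\ |1-\upsilon_1\lambda|\le\upsilon_2\}.$$
Put $z=z(\theta)=(1-we^{i\theta})/\upsilon_1$ and $z_0=z(0)=b(t)$. Cauchy's formula gives

$$\|H^j\|\le\frac{w^{j+1}}{2\pi\upsilon_1}\int_{-\pi}^{\pi}\|(z-T)^{-1}\|\,d\theta . \tag{2.10}$$

For $\lambda\in\Lambda$ we have

$$|z|\ge z_0,\qquad|\lambda|\ge\alpha,\qquad|z-\lambda|\ge\alpha-z_0>0. \tag{2.11}$$

The first two are equalities only for $\theta=0$ and $\lambda=\alpha$, respectively.

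*Resolvent bounds.* Let $B_R(\xi)=\prod_kR(\xi-\lambda_k)/(R^2-\bar\lambda_k\xi)$. Then
$$|B_R(z)|^{-2}=\prod_kD_R(z,\lambda_k),\qquad D_R(z,\lambda)=1+\frac{(R^2-|z|^2)(R^2-|\lambda|^2)}{R^2|z-\lambda|^2}.$$
Let $R>\max(1,|z|)$. By the Cayley–Hamilton theorem $B_R(T)=0$. So $(z-T)^{-1}=g(T)$ for the function $g(\xi)=(1-B_R(\xi)/B_R(z))/(z-\xi)$, which is analytic on $|\xi|\le R$. Bound $\|g(T)\|$ by the sum of the moduli of the Taylor coefficients of $g$. The Cauchy–Schwarz inequality and Parseval's identity on $|\xi|=R$ then give

$$\|(z-T)^{-1}\|\le\frac{2}{\sqrt{1-R^{-2}}\,(R-|z|)\,|B_R(z)|}. \tag{2.12}$$

In the Euclidean norm, for $|z|<1$, the matrix $V=(z-T)(I-\bar zT)^{-1}$ is a contraction by (2.8). Hence $\|V^{-1}\|\le|\det V|^{-1}=|B_1(z)|^{-1}$. Since $V^{-1}=\bar zI+(1-|z|^2)(z-T)^{-1}$, we get

$$\|(z-T)^{-1}\|\le\frac{|B_1(z)|^{-1}+1}{1-|z|^2}. \tag{2.13}$$

*The integral.* Where $|z|\ge1-\varepsilon$, use (2.12) with $R=\max(1,|z|)+\varepsilon$. There $D_R\le1+C\varepsilon$. Fix $\varepsilon<1-z_0$ so small that this is at most $1/t$. That part of the integral in (2.10) is then $O(t^{-N/2})$.

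On $\Theta=\{\theta:|z|\le1-\varepsilon\}$ put $F(\theta,\lambda)=\frac12\log D_1(z,\lambda)$. By (2.11), $F\le-\log b(z_0)=\log(1/t)$, with equality only at $(0,\alpha)$. Near $\theta=0$ we have $F(\theta,\alpha)=-\operatorname{Re}s(\theta)$, where $e^{s}=b(z)$, that is, $\log h(e^s)=\log w+i\theta$. Two differentiations give $s'(0)=ic$ and $s''(0)=\sigma^2c^3$.

Given $0<\delta<1$, choose a box about $(0,\alpha)$ on which $\partial_\theta^2F\le-(1-\delta)\sigma^2c^3$. On this box
$$F(\theta,\lambda)\le\log(1/t)-\tfrac12(1-\delta)\sigma^2c^3(\theta-\theta_\lambda)^2,$$
where $\theta_\lambda$ maximizes $F(\cdot,\lambda)$ over the box. Off the box, $F$ is at most a constant smaller than $\log(1/t)$. By convexity, $|B_1(z)|^{-1}\le N^{-1}\sum_ke^{NF(\theta,\lambda_k)}$. Since $\delta$ and the box may be arbitrarily small, we obtain, uniformly in the eigenvalues,

$$\int_\Theta\frac{d\theta}{(1-|z|^2)|B_1(z)|}\le(1+o(1))\frac{t^{-N}}{1-z_0^2}\sqrt{\frac{2\pi}{\sigma^2c^3N}}. \tag{2.14}$$

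Now $\upsilon_1(1-z_0^2)=(1-t^2)h'(t)=(1-t^2)w/(ct)$. Thus (2.7), (2.10), (2.13) and (2.14) give the Euclidean bound. For a general norm, use (2.12) on $\Theta$ with $R^2=1+1/N$. Then $D_R\le(1+C/N)D_1$, so $\|(z-T)^{-1}\|\le C\sqrt N/|B_1(z)|$. By (2.14), $\|H^j\|\le C_0w^jt^{-N}=C_0w^{j-cN}$.

*Sharpness.* Fix $k$. Counted from the corner, the lower left $k\times k$ block of $h(S)^j$ has entries $a_{N-1-p-q}$, $0\le p,q<k$, where $h^j=\sum a_m\zeta^m$. By Lemma 2.4 with $\tau=t$, these are asymptotic to $(1-t^2)t^{p+q}w^{j-J_N}$. The norm of the block is therefore asymptotic to $(1-t^{2k})w^{j-J_N}$. Let $k\to\infty$. ∎

## 3. Convergence Ball under the Spectral Condition

**Theorem 3.1.** *Let (2.1) and (1.3) hold in $B(x^*,r)$, for any norm on $\mathbb R^N$, and let $j_n\ge J$. Put $\kappa=C_0w^{J-cN}$; for the Euclidean norm one may take $\kappa=(1+\varepsilon_N)w^{J-J_N}$. If*
$$(1+\kappa)\eta(r)+\kappa\le1,$$
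*then (1.2) converges to $x^*$ from every $x_0\in B(x^*,r)$, and*
$$\|x_{n+1}-x^*\|\le q\|x_n-x^*\|,\qquad q=(1+\kappa)\eta(\|x_0-x^*\|)+\kappa<1 .$$

*Proof.* We argue as in [1, Theorem 3.1]. In (2.2) we have $\|P\|\le\kappa$ by Lemma 2.5, so $\|x_+-x^*\|\le(1+\kappa)\|e\|+\kappa\|x-x^*\|$. Lemma 2.1 and induction complete the proof. ∎

For the Euclidean norm, define the *optimal radius* $R_N(J)$ as the supremum of those $r\le r_0$ with the following property: whenever $f$ and $H$ satisfy (2.1) and (1.3) in $B(x^*,r)$ and all $j_n\ge J$, the method (1.2) converges to $x^*$ from every point of this ball. If there is no such $r$, put $R_N(J)=0$. The restriction $r\le r_0$ reflects the fact that Newton's method is the limit $j_n\to\infty$.

**Theorem 3.2.** *For the Euclidean norm,*

$$\lim_{N\to\infty}\ \sup_{J\ge1}\ \bigl|R_N(J)-\Psi(w^{J-J_N})\bigr|=0. \tag{3.1}$$

*Moreover, for every $\varepsilon>0$ and all large $N$, we have $R_N(J)=0$ if $J\le J_N-\varepsilon$, and $R_N(J)>0$ if $J\ge J_N+\varepsilon$.*

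*Proof.* Since $\Psi$ is continuous, it suffices to treat sequences $(N,J)$ with $N\to\infty$ and $w^{J-J_N}\to\kappa\in[0,\infty]$. Let $x^*=0$.

*Step 1: convergence for $0<r<\Psi(\kappa)$.* Choose $\kappa<\kappa'<\Gamma(r)$. By Lemma 2.5, for large $N$ every $P=H(x)^j$ with $j\ge J$ satisfies
$$\|P\|\le\kappa',\qquad\|P^2\|\le\delta_N:=C_0w^{2J-cN}\to0 .$$
The second bound restricts the direction of $Ps$. Let $s$ be a unit vector and $p=Ps$. Choose a unit vector $n\perp s$ such that $\langle p,n\rangle$ is the length of the component of $p$ orthogonal to $s$. If $p\ne0$, put $s'=s-\langle s,p\rangle p/\|p\|^2$. Then
$$p=Ps'+\langle s,p\rangle P^2s/\|p\|^2,\qquad\|p\|\,\|s'\|=\langle p,n\rangle .$$
Hence $\|p\|^2\le\kappa'\langle p,n\rangle+\delta_N$, which also holds for $p=0$. Completing the square gives
$$\|p-\tfrac12\kappa'n\|\le\tfrac12\kappa'+\sqrt{\delta_N}.$$

Apply this, after scaling, to (2.2) with $0<\|x\|<r$. By Lemma 2.1, $e=zx$ with $z\in E(r)$. We have $\|s\|=|1-z|\,\|x\|$. Also $\|s\|\langle e,n\rangle\le|\operatorname{Im}z|\,\|x\|^2$, because the right side is the area of the parallelogram spanned by $e$ and $s$. Therefore
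$$\frac{\|x_+\|}{\|x\|}\le\Bigl(|z|^2+\kappa'|\operatorname{Im}z|+\tfrac14\kappa'^2|1-z|^2\Bigr)^{1/2}+\tfrac12\kappa'|1-z|+2\sqrt{\delta_N}.$$
Since $\kappa'<\Gamma(r)$, the radicand is less than $(1-\frac12\kappa'|1-z|)^2$. So the sum of the first two terms has a maximum below 1 on the compact set $E(r)$. For large $N$ each step thus reduces the error by a fixed factor, and $R_N(J)\ge r$.

*Step 2: the possible inner errors.* Let $0<\kappa<\infty$, $P=h(S)^J$ and
$$\mathcal D=\{\nu\in\mathbb C:|\nu-i\kappa/2|<\kappa/2\}.$$
We claim that for each fixed $\nu\in\mathcal D$ and large $N$ there is a unit vector $y\in\mathbb R^N$ with

$$\langle Py,y\rangle=\operatorname{Re}\nu,\qquad\|Py\|^2=|\nu|^2 . \tag{3.2}$$

By Lemma 2.5, $\|P\|\to\kappa$ and $\|P^2\|\to0$. Take unit singular vectors with $Pv=\|P\|u$ and $P^Tu=\|P\|v$. Then $\|Pu\|\to0$, and $\|P\|\langle u,v\rangle=\langle Pu,u\rangle\to0$. Let $y(\varphi)$ be the normalization of $u\cos\varphi+v\sin\varphi$, $0\le\varphi\le2\pi$.

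The image of this loop under $y\mapsto(\langle Py,y\rangle,\|Py\|^2)$ converges uniformly to $(\kappa\sin\varphi\cos\varphi,\kappa^2\sin^2\varphi)$. The latter curve goes twice around the ellipse $\kappa^2X^2+Y^2=\kappa^2Y$. Since $|\nu|^2<\kappa\operatorname{Im}\nu$, the point $(\operatorname{Re}\nu,|\nu|^2)$ lies inside the ellipse. The loop $y(\varphi)$ is contractible in the unit sphere for $N\ge3$, so this point is attained.

*Step 3: a cycle on the sphere of radius $r$, for $0<\kappa<\infty$ and $\Psi(\kappa)<r<r_0$.* Apply Lemma 2.3 at a radius between $\Psi(\kappa)$ and $r$. This gives $z\in E^\circ(r)$, which by symmetry may be taken with $\operatorname{Im}z\ge0$, such that
$$|z|^2+\kappa(|1-z|+\operatorname{Im}z)>1 .$$
Consequently
$$\sup_{\nu\in\mathcal D}|z+\nu(1-z)|=\Bigl(|z|^2+\kappa\operatorname{Im}z+\tfrac14\kappa^2|1-z|^2\Bigr)^{1/2}+\tfrac12\kappa|1-z|>1 .$$
Choose $\nu\in\mathcal D$ for which $\omega=z+\nu(1-z)$ has modulus greater than 1. Multiply $z$ and $\nu$ by a common factor in $(0,1)$ to make $|\omega|=1$; they remain in $E^\circ(r)$ and $\mathcal D$. A small change of $\nu$ then makes $\omega$ a root of unity. These choices do not depend on $N$.

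Let $x_n=r\omega^n$, and take $f$ from Lemma 2.2, so that $e(x_n)=zx_n$. Put $s_n=(1-z)x_n$. By (3.2), the pairs $(y,Py)$ and $(s_n,\nu s_n)/\|s_n\|$ have the same Gram matrix. Hence some $U_n\in SO(N)$ maps the first to the second. There are finitely many distinct $x_n$ and $SO(N)$ is connected, so we may choose a smooth $U:\mathbb R^N\to SO(N)$ that takes such a value at each $x_n$.

The matrix $H(x)=U(x)h(S)U(x)^T$ satisfies (1.3) everywhere, and $H(x_n)^Js_n=\nu s_n$. By (2.2), the method with $j_n=J$ sends $x_n$ to $\omega x_n=x_{n+1}$. Thus $R_N(J)\le r$ for large $N$.

*Step 4: the case $\kappa>1$.* As $R_N(J)$ is nondecreasing in $J$, we may increase $J$ and pass to a subsequence so that $1<\kappa<\infty$. Then $i\in\mathcal D$. Carry out the construction of Step 3 with $z=0$, $\nu=i$ and $f(x)=x$. As soon as (3.2) is solvable, it gives a cycle of period 4 at any prescribed radius. Hence $R_N(J)=0$ for large $N$.

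Steps 1, 3 and 4, with the bound $R_N(J)\le r_0=\Psi(0)$, prove (3.1). The last assertions follow from Step 4 and Theorem 3.1. ∎

In these examples $H$ is chosen independently of $f$, as [1] permits. For Richardson's splitting $H=I-f'$ this freedom disappears, and (1.3) restricts the spectrum of the Jacobian itself at every point. The threshold nevertheless moves by at most $O(\log N)$.

**Theorem 3.3.** *There are $c_0<c$ and $C_1$ such that the following holds in the Euclidean norm for all large $N$. For every integer $j$ with $c_0N\le j\le cN-C_1\log N$, there is an odd cubic polynomial map $f:\mathbb R^N\to\mathbb R^N$ such that, with $H=I-f'$:*

*(i) $f'(0)^{-1}f'$ is Lipschitz with constant $L(0)$ in $B(0,r_0)$, so that (2.1) holds there;*

*(ii) $\|I-H(x)\|\le\upsilon_1$ in $B(0,r_0)$, and $\upsilon_2$ is the only eigenvalue of $H(x)$ for every $x\in\mathbb R^N$;*

*(iii) the method (1.2) with $j_n=j$ has a cycle $\{x_0,-x_0\}$ with $0<\|x_0\|\le w^{(cN-j)/5}$.*

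*Proof.* Identify $\mathbb R^N$ with the real polynomials in $\zeta$ modulo $\zeta^N$, so that $S$ is multiplication by $\zeta$. A polynomial also denotes the operator of multiplication by it. Let $N\ge8$, and let $\varphi_0(x)$ and $\varphi_1(x)=\varphi_0(Sx)$ be the coefficients of $\zeta^{N-1}$ and $\zeta^{N-2}$ in $x$. Put
$$\beta=1-1/N,\qquad a=\alpha-\beta\zeta,\qquad d=1-\alpha\beta\zeta,\qquad A=\upsilon_1ad^{-1}=I-h(\beta S).$$
By (2.8), $\|A\|\le\upsilon_1(1-1/(CN))$. For a polynomial $p$ of degree one, to be chosen, define

$$\ell(x)=\varphi_0(x)\zeta-\varphi_1(x),\qquad Q(x)=d\,p\,\ell(x)^3,\qquad f(x)=A\bigl(x+Q(x)\bigr). \tag{3.3}$$

*Step 1: the spectrum is constant.* Fix $x$. Define operators $Z$ and $W$ by
$$Zy=\varphi_0(y)\,\frac{3ap\,\ell(x)^2}{\beta(1-\alpha^2)},\qquad W=dZd .$$
The functional $\varphi_0$ vanishes on polynomials of degree at most 6. Hence $W^2=0$, $WAW=0$ and $WQ(x)=0$. Direct expansion gives
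$$WA-AW=\upsilon_1(dZa-aZd)=\upsilon_1\beta(1-\alpha^2)(SZ-ZS).$$
The right side sends $y$ to $3\upsilon_1ap\,\ell(x)^2\ell(y)=AQ'(x)y$. With $U=I+W$ and $U^{-1}=I-W$ we conclude that

$$f'(x)=UAU^{-1},\qquad H(x)^j=UPU^{-1},\qquad\text{where } P=h(\beta S)^j. \tag{3.4}$$

In particular, $\upsilon_2$ is the only eigenvalue of $H(x)$.

*Step 2: the cycle.* The map $\ell$ vanishes on polynomials of degree at most 5. So $Q'(x)^2=0$ and $Q'(x)Q(x)=0$. Also $Q'(x)x=3Q(x)$. Thus $f'(x)^{-1}f(x)=x-2Q(x)$, and one step of (1.2) is the odd map

$$x\mapsto2Q(x)+UPU^{-1}\bigl(x-2Q(x)\bigr). \tag{3.5}$$

Put
$$\lambda_k=\varphi_0\bigl((I+P)^{-1}\zeta^kd\bigr),\qquad\Delta=\lambda_3-\lambda_4^2/\lambda_5 .$$
Step 3 will show that $\lambda_5\ne0$ and $\Delta\ne0$. Let $\gamma=\pm N^{-3/2}$ have sign opposite to $\Delta$, and set
$$p=\gamma\bigl(1-(\lambda_4/\lambda_5)\zeta\bigr),\qquad\xi=(4|\gamma\Delta|)^{-1/2}.$$
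Both $Q$ and $U$ depend on $x$ only through $\ell(x)$. Let $Q_0=\xi^3\zeta^3dp$ and $U_0$ be their values for $\ell(x)=\xi\zeta$, and define

$$x_0=2Q_0-4U_0(I+P)^{-1}Q_0 . \tag{3.6}$$

The functionals $\varphi_0,\varphi_1$ annihilate $Q_0$ and the range of $U_0-I$. Hence
$$\varphi_0(x_0)=-4\xi^3\gamma\Delta=\xi,\qquad\varphi_1(x_0)=-4\xi^3\gamma\bigl(\lambda_4-(\lambda_4/\lambda_5)\lambda_5\bigr)=0 .$$
So indeed $\ell(x_0)=\xi\zeta$, and $x_0\ne0$. The image of $x_0$ under (3.5) is $2Q_0-4U_0P(I+P)^{-1}Q_0$. Its sum with $x_0$ is $4Q_0-4U_0Q_0=0$. Therefore $\{x_0,-x_0\}$ is a cycle.

*Step 3: estimates.* Fix $t_1\in(t,\alpha)$ so close to $t$ that $h(t_1)\le\sqrt w$ and $c_0:=1/\mu(t_1)>c/2$. For $c_0N\le j\le cN$, choose $\tau\in[t,t_1]$ with $j\mu(\tau)=N$. By (2.6),
$$K:=h(\tau)^j\tau^{-N}\ge h(\tau)^{j-cN}\ge w^{-(cN-j)/2}\ge1 .$$
Since $h^j$ has positive coefficients and $\tau<1$, we have $\|P\|\le K$. The matrix $h(\beta S)$ satisfies (1.3), so Lemma 2.5 gives
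$$\|(I+P)^{-1}-I+P\|\le\sum_{k\ge2}\|P^k\|\le Cw^{(2c_0-c)N}.$$
Let $a_m$ be the coefficients of $(1-\alpha\zeta)h^j$. For $k=3,4,5$ it follows that $\lambda_k=-\beta^{N-1-k}a_{N-1-k}$, up to an error exponentially small in $N$. Lemma 2.4 now shows that $\lambda_5\neq0$ and
$$|\lambda_4/\lambda_5|\le C,\qquad|\Delta|\ge K/(CN^{3/2}).$$

The coefficients of $p$ are thus $O(N^{-3/2})$, and so are $\|Q'\|$ and $\|Q''\|$ on $B(0,r_0)$. This proves (i). Together with the bound on $\|A\|$, it completes (ii).

For large $C_1$ we have $K\ge N^{3/2}$, so $\|U_0\|\le1+C|\gamma|\xi^2\le C$. By (3.6),
$$\|x_0\|\le CK|\gamma|\xi^3\le CN^3K^{-1/2}\le CN^3w^{(cN-j)/4}.$$
If $C_1$ is large enough, this is at most $w^{(cN-j)/5}$. ∎

**Remark.** All these counterexamples are periodic orbits inside the ball on which the hypotheses hold. In Theorem 3.3 the diagonal of $f'(x)$ is $(1-\upsilon_2)I$, so the inner iteration is also a damped Jacobi method. The results are asymptotic in $N$, and we do not claim that (3.1) remains exact in the smaller class $H=I-f'$.

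## 4. Corollaries of the Main Results

The last part of Theorem 3.2 gives the following.

**Corollary 4.1.** *For the Euclidean norm, the least $J$ with $R_N(J)>0$ equals $\lceil J_N+o(1)\rceil$ as $N\to\infty$, where $J_N$ is given by (2.7).*

For constant $L$ we have $r_0=2/(3L)$ and $\eta(r)=Lr/(2-2Lr)$. Then (2.4) and (3.1) give elementary bounds.

**Corollary 4.2.** *Let $L$ be constant, let the norm be Euclidean, and let $\kappa=w^{J-J_N}\le1$. Then, uniformly in $J$ as $N\to\infty$,*
$$\frac{2(1-\kappa)}{L(3-\kappa)}-o(1)\le R_N(J)\le\frac{2(1-\kappa)}{L(3-2\kappa)}+o(1).$$

**Example.** Let $\upsilon_1=1$ and $\upsilon_2=1/2$. Then $h(\zeta)=(1+\zeta)/(2-\zeta)$, and numerically $c\approx3.96$, $w\approx0.65$. If $\|H\|\le1/2$, a single inner iteration gives a convergence ball in every dimension, by [1]. If only $\rho(H)\le1/2$ is known, about $3.96N$ inner iterations are needed to guarantee any ball. For constant $L$ and large $N$, taking $J\ge J_N+10$ already gives more than 99 percent of the radius of Newton's method.

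## 5. Application to the Newton-Arithmetic Mean Method

The Newton-AM method uses two splittings of $f'(x)$, with invertible matrices $M_1(x)$ and $M_2(x)$, and averages the two updates at each inner step. Put
$$M^{-1}=\tfrac12(M_1^{-1}+M_2^{-1}),\qquad H=I-M^{-1}f' .$$
After $j$ inner steps the correction is $-\sum_{k<j}H^kM^{-1}f=-(I-H^j)(f')^{-1}f$. So the method is (1.2). In [1] it is also assumed that $M$ and $H$ are invertible and that $\rho(I-M_i^{-1}f')<1$ for $i=1,2$.

**Theorem 5.1.** *Consider the Newton-AM method with these side conditions, under (2.1) and (1.3), with $j_n\ge J$. For the Euclidean norm, Theorem 3.2 holds for its optimal radius. Further, let $J=\lfloor\theta N\rfloor$ with $\theta>0$ fixed.*

*(i) If $\theta>c$ and $r<r_0$, then for large $N$ and every norm, the hypotheses in $B(x^*,r)$ imply convergence from every point of this ball.*

*(ii) If $\theta<c$, then for large $N$ the optimal Euclidean radius is zero. If only $M_1=M_2=I$ and cubic polynomials $f$ are allowed, it is at most $e^{-\delta N}$ for some $\delta>0$.*

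*Proof.* The convergence statements for (1.2) apply directly, and (i) follows from Theorem 3.1. Conversely, each pair $(f,H)$ constructed in Theorem 3.2 arises from $M_1=M_2=f'(I-H)^{-1}$. The side conditions hold because $\upsilon_2$ is the only eigenvalue of $H$. This transfers Theorem 3.2 and proves the first part of (ii). For the second part, apply Theorem 3.3 with $j=\lceil\max(\theta,c_0)N\rceil$. ∎

Thus the norm in the hypothesis $\|H(x)\|\le\upsilon_2$ of [1, Theorem 5.1] can be replaced by the spectral radius, while keeping a ball independent of the dimension, at a worst-case cost of $(c+o(1))N$ inner iterations per step.
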